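# Quadratic Convergence of a Safeguarded Newton Method for Regular Systems of Lipschitz Inequalities and Strongly Semismooth Equations

Claude

*Autonomous unpublished manuscript*

*Abstract.* The minimum-norm Newton method for $f(x)\le0$, $g(x)=0$ is known to converge quadratically from a good starting point under a Slater condition, a rank condition, and a Lipschitz condition on the derivatives. We keep the first two conditions, imposed on a convex set of generalized derivatives, and dispense with differentiability. It is enough that $f$ and $g$ be Lipschitz and that $g$ be strongly semismooth at each solution, with no uniformity from one solution to another. A safeguard is then needed, but it acts only finitely often; afterwards the original iteration converges Q-quadratically with one linearization per step.

## 1. Introduction

A Kantorovich-type theorem was proved in [Daniel (1973)] for the Newton algorithm of [Robinson (1972)] (see also [Pshenichnyi (1970)]) applied to

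$$f(x)\le0,\qquad g(x)=0, \tag{1.1}$$

where $f:\mathbb R^N\to\mathbb R^m$ and $g:\mathbb R^N\to\mathbb R^r$. The algorithm moves from $x$ to the nearest point $\Phi(x)$, in the Euclidean norm, among the solutions $y$ of

$$f(x)+f'(x)(y-x)\le0,\qquad \ell_x(y):=g(x)+g'(x)(y-x)=0. \tag{1.2}$$

The theorem gives $\|x_n-x^*\|\le cq^{2^n}$ with $q<1$. It assumes that the first step is short, that Eq. (1.2) at $x_0$ can be solved with strict inequalities, that $g'$ has full rank, and that $f'$ and $g'$ are Lipschitz. For differentiable data, the constants have since been sharpened and the Slater and rank conditions relaxed [Burke and Ferris (1995), Li and Ng (2007), Ferreira (2015)]. For regularized steps an error bound suffices [Yamashita and Fukushima (2001)]. Our concern is with differentiability itself.

For square systems of equations the appropriate substitute is known [Kummer (1988), Qi and Sun (1993)]. Let $g'$ be a generalized derivative. We call $g$ *strongly semismooth* at a zero $z$ if

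$$\|\ell_y(z)\|=O(\|y-z\|^2)\qquad(y\to z), \tag{1.3}$$

and *semismooth* there if the left side is $o(\|y-z\|)$. With Clarke's generalized derivatives, the first property holds for compositions of $C^2$ maps, maxima, minima, and Euclidean norms. The second holds for all Lipschitz semialgebraic maps [Bolte et al. (2009)]. At a regular zero of a square system, Eq. (1.3) gives quadratic convergence.

This fails when solutions are not isolated. Consider

$$g(\xi,\eta)=2|\xi|-\eta=0. \tag{1.4}$$

Every generalized derivative has full rank, and Eq. (1.3) holds at every zero. Yet from any point with $\xi>0$ and $\xi+2\eta<0$ the iterates alternate between the lines $\eta=\pm2\xi$, and approach the origin with ratio exactly $3/5$. Nor can one always obtain a regular square system by restriction, since a compact convex family of surjective matrices need not be invertible on any common subspace [Bartl and Fabian (2021)].

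The closest results we know on fast convergence to nonisolated solutions of nonsmooth systems make further assumptions, which Eq. (1.4) violates at the origin. In [Facchinei et al. (2014)], a small linearized residual must imply a small true residual. In [Charisopoulos and Davis (2024)] and [Pinta (2025)], the semismoothness estimate must hold uniformly along the solution set; the former method also uses up to $N$ linearizations per step.

We show that, under the Slater and rank conditions in the form stated in Section 2, the pointwise condition of Eq. (1.3) is enough, and $f$ need only be Lipschitz. We add to the algorithm a safeguard, either deterministic or random, which is invoked when a Newton step performs badly. We prove that it is invoked only finitely often (almost surely, in the random case). The safeguard uses the constants in the hypotheses, and our bounds on the number of its uses depend on the dimension and may be very large.

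Section 2 gives the hypotheses and the algorithm. Section 3 shows that the solution set is too large to lie near an affine space of dimension below $N-r$, and deduces an estimate for the Newton step. The main theorem is in Section 4.

## 2. The Algorithm

All balls $B(x,t)$ are closed, and inequalities between a vector and a scalar are meant componentwise. Let $F=(f,g)$ be Lipschitz on $\Omega=B(x_0,R)$. Let $F'=(f',g')$ be a Borel map on $\Omega$ which equals the derivative of $F$ almost everywhere. Suppose that its values lie in a compact convex set $\mathcal A$ of matrices $A=(A_f,A_g)$ of norm at most $M$. Integrating along almost every segment and passing to the limit, we have for $x,y\in\Omega$

$$F(y)-F(x)=A(y-x)\quad\text{for some }A\in\mathcal A. \tag{2.1}$$

Put $e(x)=(f(x)^+,g(x))$, $\rho(x)=\|e(x)\|$, and $\rho_n=\rho(x_n)$. The residual $\rho(x)$ is the distance from $F(x)$ to the cone $\mathbb R^m_-\times\{0\}$, so it has Lipschitz constant $M$. Let $S$ be the set of solutions in $\Omega$.

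The Slater and rank conditions are that there exist $p,\beta,H>0$ such that every $A\in\mathcal A$ satisfies

$$\begin{gathered}f(x_0)+A_fh\le-p,\quad g(x_0)+A_gh=0\quad\text{for some }h\text{ with }\|h\|\le H,\\ \|A_g^T\mu\|\ge\beta\|\mu\|\quad\text{for all }\mu.\end{gathered} \tag{2.2}$$

The vector $h$ may depend on $A$. Both conditions persist, with other constants, under small changes of $A$. Hence, if $F'$ is selected from the generalized Jacobian $\partial F$, which is upper semicontinuous with compact convex values [Clarke (1983)], it suffices to check them on $\partial F(x_0)$ and to take $R$ small. For continuously differentiable data they are Daniel's conditions at $x_0$.

With $1/\sigma=(1+M/\beta)(4H/p+1/M)+1/\beta$, we also assume

$$MR\le p/4,\qquad \rho_0\le p\beta/(4M),\qquad 2^{10}M^2\rho_0\le\sigma^3R. \tag{2.3}$$

The first inequality is arranged by reducing $R$. The others hold if the first Newton step is short enough, since $\rho_0\le M\|\Phi(x_0)-x_0\|$.

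We begin with two simplifications, the first being the division of the constraints discussed in [Daniel (1973), Section 2]. If $f_i(x_0)\le-p/2$, then $f_i\le-MR$ on $\Omega$, so its linearizations are satisfied by all steps of length at most $R$. No longer steps will occur, and we discard these constraints.

For the remaining system, let $\nu=(\lambda,\mu)$ with $\lambda\ge0$, and let $w=A^T\nu$ with $A\in\mathcal A$. Eq. (2.2) gives

$$\tfrac12p\|\lambda\|\le H\|w\|+\rho_0\|\mu\|,\qquad \beta\|\mu\|\le\|w\|+M\|\lambda\|.$$

By Eq. (2.3) it follows that $\|\lambda\|\le(4H/p+1/M)\|w\|$, and then that $\sigma\|\nu\|\le\|w\|$. We now divide $F$ by $\sigma$, which does not change $\Phi$. *From here on all quantities refer to the scaled system.* Thus $M\ge1$ and

$$\|A^T\nu\|\ge\|\nu\|\quad(A\in\mathcal A,\ \lambda\ge0),\qquad b\rho_0\le R,\quad\text{where }b=2^{10}M^2. \tag{2.4}$$

By Farkas' lemma, Eq. (1.2) is then solvable. The step $s=\Phi(x)-x$ has a multiplier $\nu=(\lambda,\mu)$, $\lambda\ge0$, with $s=-F'(x)^T\nu$ and $\|s\|^2=\nu^TF(x)\le\|\nu\|\rho(x)$. Therefore

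$$\|\Phi(x)-x\|\le\rho(x). \tag{2.5}$$

Next we need a slow but sure way of reducing the residual. Let $\rho=\rho(y)>0$ and $B(y,10\rho)\subset\Omega$. Put $\nu=e(y)/\rho$ and $t=\rho/(8M^2)$. Call $d$ *acceptable* if

$$\|d\|\le5/4,\qquad \nu^T[F(y-td)-F(y)]\le-t/4.$$

Since $F(y)-e(y)$ lies in the cone, the point $y'=y-td$ then satisfies

$$\rho(y')^2\le\|e(y)+F(y')-F(y)\|^2\le\rho^2-\tfrac12t\rho+2M^2t^2\le(\rho-t/8)^2.$$

Consequently

$$\rho(y')\le\Bigl(1-\frac1{64M^2}\Bigr)\rho(y),\qquad \|y'-y\|\le10\,[\rho(y)-\rho(y')]. \tag{2.6}$$

Acceptable vectors exist. The set $G=\{A^T\nu:A\in\mathcal A\}$ is convex, and its elements have norms between $1$ and $M$. The unit vector $d^*$ along its shortest element therefore satisfies $v^Td^*\ge1$ for all $v\in G$. By Eq. (2.1), every unit vector within $1/(2M)$ of $d^*$ is acceptable. It is thus enough to search a fixed finite set of directions.

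A random search, adapted from [Zhang et al. (2020), Davis et al. (2022)], is cheaper. Put $w_0=2M^2F'(y)^T\nu$. Given $w_j$, draw $d$ uniformly from the ball of radius $1/(4M)$ about $w_j/\|w_j\|$. If $d$ is not acceptable, draw $\theta$ uniformly from $(0,t)$, put $v=F'(y-\theta d)^T\nu$, and set $w_{j+1}=w_j+v$. Convexity of $G$ gives $\|w_j\|\ge2M^2+j$, and hence

$$\|w_{j+1}\|\le\|w_j\|+\frac{v^Tw_j}{\|w_j\|}+\frac{M^2}{2\|w_j\|}\le\|w_j\|+v^Td+\tfrac12.$$

For almost every unacceptable $d$, Fubini's theorem shows that the mean of $v^Td$ over $\theta$ is $\nu^T[F(y)-F(y-td)]/t<1/4$. If $Z$ is the number of unacceptable draws, we obtain

$$\mathbb E\min(Z,j)\le\mathbb E\|w_{\min(Z,j)}\|\le2M^3+\tfrac34\,\mathbb E\min(Z,j).$$

Thus $\mathbb EZ\le8M^3$.

To *descend* from $y$ will mean to repeat the step $y\mapsto y'$. By Eq. (2.6), descent stays in $B(y,10\rho(y))$ and converges to a solution. (For equations, existence of this kind goes back to [Pourciau (1977)].) Only Eq. (2.1) and the first part of Eq. (2.4) were used, so the same holds, with its own residual, for the *tightened system at $x$*,

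$$f(y)+\tau\le0,\qquad g(y)=0,\qquad \tau=\rho(x)/\sqrt{m+1}. \tag{2.7}$$

That residual is at most $2\rho(x)$ at $y=x$.

We can now state the algorithm. If $\rho_n=0$, stop, and regard the sequence as constant thereafter. Otherwise let $k_n$ be the number of earlier iterations that were safeguarded, and compute $v=\Phi(x_n)$. If

$$\rho(v)\le(1+k_n)\,\rho_n^2/(2\rho_0), \tag{2.8}$$

put $x_{n+1}=v$. If not, the iteration is *safeguarded*, and $x_{n+1}$ is given by one of the following rules, the same rule being used throughout.

*Random rule.* Draw $u$ uniformly from $B(x_n,22\rho_n)$. Descend from $\Phi(u)$, using the random search, until the residual is at most $\rho_n/2$. No descent step is taken if this already holds at $\Phi(u)$.

*Deterministic rule.* Here descent uses the finite search.

- If $k_n=0$, descend from $x_n$ for the tightened system at $x_n$, until reaching a point $y$ with $\rho(y)\le\rho_n/2$ and $f(y)\le-Mb\rho(y)$.
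- If $k_n\ge1$, take a finite subset of $B(x_n,22\rho_n)$ that comes within $\rho_n/k_n$ of every point of that ball. Descend from each of its points until the residual is at most $\rho_n^2/(2\rho_0)$. Among the end points $y$, choose one that maximizes $\max\{\|\ell_{x_n}(y)\|,\|\ell_v(y)\|\}$.

The last choice is suggested by Eq. (1.4). There the iterates are drawn to a solution at which two different linearizations both vanish, and the rule moves away from such solutions.

Call $x$ *admissible* if $\rho=\rho(x)>0$ and $B(x,b\rho)\subset\Omega$. For such $x$ and for $u\in B(x,22\rho)$, Eq. (2.5) gives

$$\rho(u)\le23M\rho,\qquad \|\Phi(u)-x\|\le45M\rho,\qquad \rho(\Phi(u))\le46M^2\rho. \tag{2.9}$$

So if $x_n$ is admissible, every point used in iteration $n$ lies within $505M^2\rho_n\le b\rho_n/2$ of $x_n$. If also $\rho_n\le2^{-n}\rho_0$, the right side of Eq. (2.8) is at most $(n+1)2^{-n-1}\rho_n\le\rho_n/2$. Induction now yields the following.

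(2.10) **Proposition.** Assume Eqs. (2.2) and (2.3). The algorithm is well defined (almost surely, for the random rule), and $\rho_{n+1}\le\rho_n/2$. The balls $B_n=B(x_n,b\rho_n)$ are nested, lie in $\Omega$, and shrink to a solution $x^*$, with

$$\rho_n/M\le\|x_n-x^*\|\le b\rho_n. \tag{2.11}$$

Under the random rule, a safeguarded iteration takes on average $O(M^5\log 2M)$ evaluations of $F$ and $F'$, whatever the dimensions.

## 3. The Size of the Solution Set

From now on, constants depend only on $N$, $m$, $r$, and $M$ unless the contrary is stated. Let $x$ be admissible, let $\rho=\rho(x)$, and put

$$T(x)=S\cap B(x,21\rho).$$

The tightened system at $x$ has a solution $\hat z\in B(x,20\rho)$. With $\tau$ as in Eq. (2.7) and $t=\tau/(2M)$, we have $f\le0$ on $B(\hat z,2t)$. Every zero of $g$ in that ball therefore belongs to $T(x)$. We shall produce many such zeros.

Suppose $r\ge1$. Choose finitely many unit vectors $a_i\in\mathbb R^r$ that come within $1/(4M)$ of every unit vector. As in Section 2, there are unit vectors $d_i\in\mathbb R^N$ with $a_i^TA_gd_i\ge1$ for all $A\in\mathcal A$. For $\|a\|=1$ define

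$$\psi(a)=\frac{\sum_i\chi_i(a)d_i}{\sum_i\chi_i(a)},\qquad \chi_i(a)=\Bigl(\frac1{2M}-\|a-a_i\|\Bigr)^+.$$

Then $\|\psi(a)\|\le1$ and $a^TA_g\psi(a)\ge1/2$ for all $A\in\mathcal A$. Extend $\psi$ by positive homogeneity to the unit ball $D$ of $\mathbb R^r$. Its Lipschitz constant is bounded in terms of $r$ and $M$.

If $\|y-\hat z\|\le t/(4M)$, then $\|g(y)\|\le t/4$, and Eq. (2.1) gives

$$a^Tg(y+t\psi(a))\ge-t/4+t/2>0\qquad(\|a\|=1).$$

By Brouwer's theorem, $g(y+t\psi(a))=0$ for some $a\in D$. Hence

$$B(\hat z,t/(4M))\subset T(x)-t\psi(D). \tag{3.1}$$

For $r=0$ this holds with $\psi(D)=\{0\}$.

Let $0<\delta<1$, and suppose that $T(x)$ lies within $2\delta\rho$ of an affine space of dimension less than $N-r$. Then $T(x)$ is covered by $O(\delta^{-(N-r-1)})$ balls of radius $3\delta\rho$, while $t\psi(D)$ is covered by $O(\delta^{-r})$ balls of radius $\delta\rho$. The right side of Eq. (3.1) thus has volume $O(\delta)\rho^N$. The volume of the left side is a positive constant times $\rho^N$, so $\delta$ cannot be arbitrarily small. This establishes the following.

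(3.2) **Proposition.** Assume Eqs. (2.2) and (2.3). There is a constant $\delta\in(0,1)$ such that, for every admissible $x$:

(i) $T(x)$ contains a point $\hat z$ with $f\le0$ on $B(\hat z,\delta\rho(x))$;

(ii) for every affine space $P$ of dimension less than $N-r$, some point of $T(x)$ is farther than $2\delta\rho(x)$ from $P$.

Fix this $\delta$. Say that a set is *dense at $x$* if it meets $B(z,\delta\rho(x))$ for every $z\in T(x)$. The next estimate takes the place of the Taylor estimate used for smooth data.

(3.3) **Proposition.** Assume Eqs. (2.2) and (2.3). There is a constant $c_1$ with the following property. Let $x$ be admissible, $u\in B(x,22\rho(x))$, $v=\Phi(u)$, and $\omega\ge0$. If the set

$$\{z:\ \|\ell_u(z)\|\le\omega,\ \|\ell_v(z)\|\le\omega\} \tag{3.4}$$

is dense at $x$, then $\|g(v)\|\le c_1\omega$.

*Proof.* Write $\rho=\rho(x)$. By Proposition (3.2) we can choose successively points $z_0,\dots,z_{N-r}$ of this set in $B(x,22\rho)$, each farther than $\delta\rho$ from the affine hull of its predecessors. The affine space $P=\{z:\ell_u(z)=0\}$ has dimension $N-r$ and contains $v$. By Eq. (2.4), the projections $\bar z_j$ of the $z_j$ on $P$ satisfy $\|\bar z_j-z_j\|\le\omega$. Hence

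$$\|\ell_v(\bar z_j)\|\le(1+M)\omega.$$

If $N=r$, then $v=\bar z_0$, and we are done because $g(v)=\ell_v(v)$.

Otherwise, consider the matrix with columns $z_j-z_0$, $j\ge1$. Its columns have norm at most $44\rho$, and its Gram determinant is at least $(\delta\rho)^{2(N-r)}$. Its least singular value is therefore at least $c\rho$ for a constant $c>0$.

If $\omega\le c\rho/(4\sqrt N)$, the matrix with columns $\bar z_j-\bar z_0$ has least singular value at least $c\rho/2$. The $\bar z_j$ then span $P$ affinely. Since $\|v-\bar z_0\|=O(\rho)$, we can write $v=\sum\alpha_j\bar z_j$ with $\sum\alpha_j=1$ and $\sum|\alpha_j|=O(1)$. Thus

$$g(v)=\ell_v(v)=\sum\alpha_j\ell_v(\bar z_j)=O(\omega).$$

If $\omega>c\rho/(4\sqrt N)$, the same bound follows from Eq. (2.9). Q.E.D.

Call $x$ *free* if $f\le0$ on $B(x,b\rho(x))$. For free $x$, the conclusion of Proposition (3.3) reads $\rho(v)\le c_1\omega$. Since the balls $B_n$ are nested, all iterates after a free one are free.

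We now examine the random rule. Put

$$\varepsilon=\delta/(4bM^2),\qquad \pi_0=(\varepsilon/22)^N.$$

Suppose that iteration $n$ is safeguarded, and fix $z\in T(x_n)$. Given the past, the point $u$ falls in $B(z,\varepsilon\rho_n)$ with probability $\pi_0$. In that case Eq. (2.5) gives $\|\Phi(u)-z\|\le2M\varepsilon\rho_n$ and $\rho(\Phi(u))\le2M^2\varepsilon\rho_n\le\rho_n/2$. So $x_{n+1}=\Phi(u)$, and we conclude that

$$B_{n+1}\subset B(z,\delta\rho_n)\quad\text{with conditional probability at least }\pi_0. \tag{3.5}$$

Taking $z=\hat z$ shows that each safeguarded iteration produces a free iterate with probability at least $\pi_0$. Likewise, if a closed set $E$ is not dense at $x_n$, then $B_{n+1}$ misses $E$ with probability at least $\pi_0$. The iterates can become free only once, and the balls can cease to meet $E$ only once. Summing the probabilities over $n$ gives the following.

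(3.6) **Proposition.** Assume Eqs. (2.2) and (2.3), use the random rule, and let $E$ be a fixed closed set. The expected number of safeguarded iterations at which $x_n$ is not free is at most $1/\pi_0$. So is the expected number of those at which $E$ meets $B_n$ but is not dense at $x_n$.

## 4. The Main Result

Let $K$ be the total number of safeguarded iterations. For $\gamma\ge0$ define the closed set

$$E_\gamma=\{z\in S:\ \|\ell_y(z)\|\le\gamma\|y-z\|^2\text{ for all }y\in\Omega\}.$$

We always have $\|\ell_y(z)\|\le2M\|y-z\|$ for $z\in S$. Hence $g$ is strongly semismooth at $z\in S$ exactly when $z$ belongs to some $E_\gamma$.

(4.1) **Theorem.** Let $f$ and $g$ be Lipschitz on $\Omega$, with $F'$ and $\mathcal A$ as in Section 2, and assume Eqs. (2.2) and (2.3). Suppose that $g$ is strongly semismooth at each point of $S$. Then $K$ is finite under the deterministic rule, and almost surely finite under the random rule. Thus $x_{n+1}=\Phi(x_n)$ for all large $n$. The iterates converge to a solution $x^*$ of Eq. (1.1), and there is a $C$, depending on the run, such that

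$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^2,\qquad \|x_n-x^*\|\le2b\rho_0\,2^{-2^{\,n-2K}}\quad(n\ge2K). \tag{4.2}$$

Under the deterministic rule, $K\le c(1+\gamma\rho_0)$ for a constant $c$ whenever $x^*\in E_\gamma$. If $F$ has a derivative $F'$ with Lipschitz constant $L$ and $L\rho_0\le1$, then $K=0$.

*Proof.* We first show that Eq. (4.2) holds whenever $K$ is finite. Put $q_n=(1+K)\rho_n/(2\rho_0)$. Every iteration at least halves $q_n$, so $q_K\le1/2$. Every iteration that is not safeguarded gives $q_{n+1}\le q_n^2$, and at least $n-2K$ of the iterations $K,\dots,n-1$ are of this kind. Both estimates now follow from Eq. (2.11), after enlarging $C$ to cover the safeguarded iterations.

Consider the deterministic rule, and let $x^*\in E_\gamma$. The first safeguarded iteration produces a free point. Suppose that a later iteration $n$ is safeguarded, with $k_n\ge1/\varepsilon$. Each $z\in T(x_n)$ is within $\varepsilon\rho_n$ of one of the starting points. Descent from that point ends within $(1+10M)\varepsilon\rho_n\le\delta\rho_n$ of $z$. The set of end points is therefore dense at $x_n$.

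By the choice of $x_{n+1}$, all the end points lie in the set of Eq. (3.4), with $u=x_n$ and

$$\omega=\max\{\|\ell_{x_n}(x_{n+1})\|,\|\ell_v(x_{n+1})\|\}.$$

So $\rho(v)\le c_1\omega$. On the other hand, $x_n$, $v$, and $x^*$ lie in $B_n$, and $\|x_{n+1}-x^*\|\le b\rho_n^2/(2\rho_0)$. Since $x^*\in E_\gamma$, it follows that

$$\omega\le4\gamma b^2\rho_n^2+Mb\rho_n^2/(2\rho_0).$$

As Eq. (2.8) failed, we must have $1+k_n<c_1(8b^2\gamma\rho_0+Mb)$. This proves the bound on $K$.

Now consider the random rule. Almost surely, the counts in Proposition (3.6) are finite for all the sets $E_1,E_2,\dots$ at once. Take such a run, choose an integer $\gamma$ with $x^*\in E_\gamma$, and suppose that $K=\infty$. The set $E_\gamma$ meets every $B_n$. So at all but finitely many safeguarded iterations, $x_n$ is free and $E_\gamma\cap B_n$ is dense at $x_n$. At those iterations Proposition (3.3) gives

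$$\rho(\Phi(x_n))\le4c_1\gamma b^2\rho_n^2.$$

Since $k_n\to\infty$, this eventually implies Eq. (2.8), a contradiction.

Finally, if $F'$ is Lipschitz, Taylor's theorem and Eq. (2.5) give $\rho(\Phi(x_n))\le\frac12L\rho_n^2$. When $L\rho_0\le1$, Eq. (2.8) therefore always holds. Q.E.D.

The last assertion recovers the conclusion of [Daniel (1973)] for smooth data, with the same iterates. Our smallness condition, Eq. (2.3), is not meant to compete with the sharp ones known in that case.

The random rule tolerates exceptional solutions and weaker smoothness. For piecewise smooth $g$ it also admits a bound that does not refer to the limit.

(4.3) **Theorem.** Let $f$ and $g$ be as in Section 2, assume Eqs. (2.2) and (2.3), and use the random rule. Let $W$ be a countable union of embedded $C^1$ submanifolds of dimension less than $N-r$.

(a) If $g$ is strongly semismooth at each point of $S\setminus W$, then almost surely $K$ is finite and Eq. (4.2) holds.

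(b) If $g$ is semismooth at each point of $S\setminus W$, then almost surely the convergence is Q-superlinear and only finitely many descent steps are taken.

(c) Let $g^1,\dots,g^J$ have derivatives with Lipschitz constant $L$ on $\Omega$. Suppose that at each point of $\Omega$, $g$ and $g'$ agree with the value and derivative of one of these maps. Then $\mathbb EK\le c(J+L\rho_0)$ for a constant $c$. For $0<\zeta<1$, the expected number of points at which $F$ or $F'$ is evaluated before $\rho_n\le\zeta\rho_0$ is at most

$$\log_2\log_2(2/\zeta)+c(J+L\rho_0).$$

*Proof.* (a) Write $W$ as a countable union of compact sets, each contained in one of the manifolds, and apply Proposition (3.6) to each. Suppose that $x^*$ belongs to one such set $E$. Then $E\cap B_n$ lies within $o(\rho_n)$ of the affine tangent space of the manifold at $x^*$. By Proposition (3.2)(ii), $E$ is not dense at $x_n$ for large $n$. Hence, almost surely, $x^*\in W$ implies $K<\infty$. When $x^*\notin W$, the proof of Theorem (4.1) applies.

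(b) By the argument just given, we need only consider runs with $K=\infty$ and $x^*\notin W$. Apply Proposition (3.6) to the countably many closed sets

$$E_{ij}=\{z\in S:\ \|\ell_y(z)\|\le\|y-z\|/i\ \text{ whenever }y\in\Omega,\ \|y-z\|<1/j\}.$$

For every $i$ there is a $j$ with $x^*\in E_{ij}$. At all sufficiently late safeguarded iterations, $x_n$ is free, $E_{ij}\cap B_n$ is dense at $x_n$, and $2b\rho_n<1/j$. Proposition (3.3) then gives $\rho(\Phi(u))\le2c_1b\rho_n/i$, whichever $u$ is drawn. Since $i$ is arbitrary, descent is eventually unnecessary, and $\rho_{n+1}/\rho_n\to0$ along the safeguarded iterations. Along the others this ratio is at most $(n+1)2^{-n-1}$. Eq. (2.11) gives the assertion.

(c) Let $X_j$ be the closure of the set on which $g$ and $g'$ agree with $g^j$ and its derivative. Let $I_n$ be the set of indices $j$ for which $X_j$ meets $B_n$; these sets decrease with $n$. We show that a safeguarded iteration has a fixed chance of removing an index.

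Consider a safeguarded iteration with $x_n$ free and $k_n\ge16c_1b^2L\rho_0$. Put

$$\Delta=\sup\{\rho(\Phi(u)):u\in B(x_n,22\rho_n)\},\qquad \omega=\Delta/(2c_1).$$

Then $\rho_{n+1}\le\Delta$. Since Eq. (2.8) failed, we have $\Delta>8c_1b^2L\rho_n^2$, that is,

$$2Lb^2\rho_n^2<\omega/2. \tag{4.4}$$

Choose $u$ in this ball so that $v=\Phi(u)$ has $\rho(v)>\Delta/2=c_1\omega$. By Proposition (3.3), the set in Eq. (3.4) is not dense at $x_n$. By Eq. (3.5), with conditional probability at least $\pi_0$ it does not contain $x^*$. In that event $\|\ell_w(x^*)\|>\omega$ for $w=u$ or $w=v$. If $j\in I_n$ is an index of agreement at $w$, Taylor's theorem and Eq. (4.4) give

$$\|g^j(x^*)\|>\omega-\tfrac12L(2b\rho_n)^2>\omega/2. \tag{4.5}$$

For every $y\in X_j$, Taylor's theorem and continuity also give

$$\|g^j(x^*)\|\le2M\|y-x^*\|+\tfrac12L\|y-x^*\|^2.$$

Fix a constant integer $l\ge1$ with $4Mb\,2^{1-l}\le1/(8c_1)$. We have $\rho_{n+l}\le2^{1-l}\Delta$ and $\rho_{n+l}\le\rho_n/2$. If $j$ belonged to $I_{n+l}$, we would therefore have

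$$\|g^j(x^*)\|\le4Mb\rho_{n+l}+2Lb^2\rho_{n+l}^2\le\omega/4+\omega/8,$$

contrary to Eq. (4.5). So $I_{n+l}\ne I_n$ with conditional probability at least $\pi_0$.

In any run, $I_{n+l}\ne I_n$ for at most $lJ$ values of $n$. The expected number of iterations of the kind considered is thus at most $lJ/\pi_0$. Adding the safeguarded iterations that were excluded, we obtain

$$\mathbb EK\le(lJ+1)/\pi_0+16c_1b^2L\rho_0+1.$$

The proof of Eq. (4.2) shows that $2K+\lceil\log_2\log_2(2/\zeta)\rceil$ iterations give $\rho_n\le\zeta\rho_0$. An ordinary iteration uses one new point, and Proposition (2.10) bounds the conditional expected cost of a safeguarded one. This gives the last estimate. Q.E.D.

The same tools describe the algorithm with no safeguard at all.

(4.6) **Proposition.** Under the hypotheses of Theorem (4.1), there is a relatively open dense subset of $S^\circ=S\cap\operatorname{int}\Omega$ each of whose points has a neighborhood in $\mathbb R^N$ from which the iteration $x\mapsto\Phi(x)$ converges Q-quadratically to a solution.

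*Proof.* The closed sets $E_1,E_2,\dots$ cover the locally compact space $S^\circ$. By Baire's theorem, the union of their relative interiors is dense in $S^\circ$. The solutions with $f<0$ form a relatively open set. That set is also dense, as one sees by descending from any point of $S^\circ$ for the system $f+\tau\le0$, $g=0$, with $\tau$ small.

Let $z$ belong to both sets. For some $\gamma$, every $x\notin S$ near $z$ is admissible and free, and has $T(x)\subset E_\gamma$. Proposition (3.3) gives $\rho(\Phi(x))\le4c_1\gamma b^2\rho(x)^2$ for these $x$. From a point close enough to $z$, each step therefore at least halves the residual, and by Eq. (2.5) the iterates remain near $z$. They converge, with errors between $\rho_n/M$ and $2\rho_n$, and the assertion follows. Q.E.D.

*Remark.* Eq. (1.4) shows that the dense set in Proposition (4.6) need not be all of $S^\circ$, so some safeguard is necessary in Theorem (4.1). The deterministic rule may be viewed as a constructive form of the nested-ball proof of Baire's theorem.

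*Remark.* The convexity of $\mathcal A$ cannot be omitted. For $g(\xi,\eta)=2|\xi|+|\eta|$, all four derivatives $(\pm2,\pm1)$ have full rank, an error bound holds, and so does Eq. (1.3). Nevertheless, from almost every point the Newton iterates converge with ratio exactly $3/5$. Strong semismoothness cannot be omitted either: near the zeros $\eta=0$ of $g(\xi,\eta)=\eta+|\eta|^{3/2}$, the Newton iteration has order exactly $3/2$.
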